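# Extensions of Monotone Operators and Complemented Subspaces

Claude

*Autonomous unpublished manuscript*

We ask when every everywhere defined monotone operator on a closed subspace $Y$ of a Banach space $X$ extends to an everywhere defined monotone operator on $X$. For separable $Y$ this happens if and only if $Y$ is complemented in $X$, and a single operator on $Y$ decides the matter for all $X$. For arbitrary $Y$, all such operators extend to a neighborhood of $Y$ if and only if $Y$ is locally complemented; otherwise extension fails even for $C^\infty$ maps of arbitrarily slow unbounded growth. Consequently, a Hahn–Banach theorem for monotone operators holds for all closed subspaces of $X$ exactly when $X$ is isomorphic to a Hilbert space. Every other Banach space carries a locally inf bounded maximal monotone operator, with a closed subspace as domain, which is not the normal cone operator of that subspace plus a monotone operator defined on a neighborhood of it.

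## 1. Introduction

Throughout, $X$ is a real Banach space, $Y$ is a closed subspace of $X$, and $B_X$, $B_Y$ are their closed unit balls. We write $\langle x^*,x\rangle$ for the value of $x^*\in X^*$ at $x$, "co" for convex hull, and $a\vee b$ for $\max\{a,b\}$. The indicator function of a closed convex set $C$ is $I_C$, so that $\partial I_C$ is its normal cone operator.

The graph and the domain of $T:X\rightrightarrows X^*$ are denoted by $G(T)$ and $D_T$. As usual, $T$ is *monotone* if $\langle x^*-z^*,x-z\rangle\ge0$ for all $(x,x^*),(z,z^*)\in G(T)$, and *maximal monotone* if moreover no larger graph is monotone. We say that $T$ is *everywhere defined* if $D_T=X$.

A. Verona and M. E. Verona [19] call an operator $S$ *locally inf bounded* if the function $u\mapsto\operatorname{dist}(0,S(u))$ is locally bounded on $D_S$. In their sum theorem (Theorem 2.8 in [19]; see also [20]), one summand is a maximal monotone operator of this kind with closed convex domain. Such restrictions on the summands cannot all be dropped, as the recent counterexamples of Yang [22] show.

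A monotone operator is locally bounded on the interior of its domain (Theorem 2.28 in [16]). So the obvious locally inf bounded operators with domain $C$ are the sums $R+\partial I_C$, where $R$ is monotone and $C\subseteq\operatorname{int}(D_R)$. Are there maximal monotone ones of any other form? When $C$ has a relative boundary, even a locally Lipschitz convex function in the plane may fail to extend (Example 3.1 in [21]). We study the case where there is no such boundary, namely $C=Y$. Following [19], for $R:X\rightrightarrows X^*$ define $R|Y:Y\rightrightarrows Y^*$ by
$$(R|Y)(y)=\{x^*|Y;\ x^*\in R(y)\}.$$

**Definition 1.1.** Let $A:Y\rightrightarrows Y^*$ be an everywhere defined monotone operator. An *extension* of $A$ is a monotone operator $R:X\rightrightarrows X^*$ such that $A(y)\subseteq(R|Y)(y)$ for all $y\in Y$. It is an extension *near* $Y$ if $Y\subseteq\operatorname{int}(D_R)$, and a *global* extension if $D_R=X$.

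**Remark 1.2.** (1) By Zorn's lemma, extensions may be taken maximal monotone. If $A$ is maximal monotone, every extension satisfies $R|Y=A$.

(2) By Lemma 2.1(a) in [19], the maximal monotone operators $S$ on $X$ with $D_S=Y$ are exactly those given by $S(y)=\{x^*;\ x^*|Y\in A(y)\}$, with $A$ maximal monotone and everywhere defined on $Y$. They are all locally inf bounded, because $A$ is locally bounded. Moreover, a monotone operator $R$ satisfies $S=R+\partial I_Y$ if and only if it is an extension of $A$. Our question therefore asks for a Hahn–Banach theorem for monotone operators.

Earlier results give a global extension in the following situations.

(a) There is a bounded linear projection $P$ of $X$ onto $Y$ (take $R=P^*AP$).

(b) $A$ has bounded range (by the theorem of Debrunner and Flor [9]).

(c) $A$ is the subdifferential of a continuous convex function and $X/Y$ is separable. The function itself then extends, as shown by Borwein, Montesinos and Vanderwerff (Corollary 4.10 in [4]; see also [21], [8]).

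(d) $A$ is linear and $X$ has type 2 (by theorems of Kwapień and Maurey; see Example 4.5, and [6] for the extension of bilinear forms in general).

The subspace $Y$ is *locally complemented* in $X$ (see [12], [6]) if there is a bounded linear map $E:Y^*\to X^*$ with $(Ey^*)|Y=y^*$ for all $y^*\in Y^*$. We shall show that (c) and (d) have no counterpart for general monotone operators:

(i) *If $Y$ is separable, or more generally Hilbert generated, then all everywhere defined monotone operators on $Y$ have global extensions if and only if $Y$ is complemented in $X$* (Theorem 3.1).

(ii) *For arbitrary $Y$, they all have extensions near $Y$ if and only if $Y$ is locally complemented in $X$* (Theorem 4.2). The same theorem shows that no unbounded growth condition can replace the boundedness in (b), even for $C^\infty$ maps.

(iii) *Either extension property holds for all closed subspaces of $X$ if and only if $X$ is isomorphic to a Hilbert space* (Corollary 4.4).

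These results are in the spirit of Lindenstrauss's theorem [13] that a subspace which is a Lipschitz retract is locally complemented. Here no continuity of the extension is assumed, and in (i) one obtains a projection onto $Y$ itself.

Two questions are left open. Statement (i) fails for some nonseparable $Y$ (Example 4.5), and we do not characterize global extension for all pairs $(X,Y)$. Also, the counterexamples in (ii) are Lipschitz on bounded sets, but we do not treat globally Lipschitz maps.

## 2. Existence of extensions

We first determine how far the domain of a monotone operator can be enlarged within a given space. Let $T:X\rightrightarrows X^*$ be monotone with $G(T)\neq\emptyset$. Its Fitzpatrick function [10] is
$$\varphi_T(x,x^*)=\sup\{\langle z^*,x\rangle+\langle x^*,z\rangle-\langle z^*,z\rangle;\ (z,z^*)\in G(T)\}.$$
We also use the following variant of a function of Coodey and Simons [7]:
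$$\chi_T(x)=\inf_{x^*\in X^*}\big(\varphi_T(x,x^*)\vee\|x^*\|\big),\qquad \Omega_T=\{x\in X;\ \chi_T(x)<+\infty\}.$$

The function $\varphi_T$ is convex and norm $\times$ w\* lower semicontinuous. By w\*-compactness, the infimum is attained and $\chi_T$ is lower semicontinuous. Being convex, $\chi_T$ is continuous on $\operatorname{int}(\Omega_T)$. If $G(T)\cup\{(x,x^*)\}$ is monotone, then $\varphi_T(x,x^*)\le\langle x^*,x\rangle$, and so
$$\chi_T(x)\le\|x^*\|\,(1\vee\|x\|).\tag{2.1}$$

For maximal $T$ the next proposition reduces to the known equality $\operatorname{int}(D_T)=\operatorname{int}(\Omega_T)$ (Section 27 in [18]). Its proof adapts the use of minimal convex functions by Martínez-Legaz and Svaiter [15]; compare also the explicit extensions of Bauschke and Wang [3].

**Proposition 2.1.** *There is a maximal monotone operator $R$ with $G(T)\subseteq G(R)$ and $\operatorname{int}(D_R)=\operatorname{int}(\Omega_T)$. If $\chi_T$ is bounded on bounded sets, then $R$ can be chosen bounded on bounded sets.*

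**Proof.** Call a set $\Gamma\subseteq X\times X^*\times\mathbb R$ *compatible* if
$$\langle x^*,u\rangle+\langle u^*,x\rangle\le s+t\quad\text{for all }(x,x^*,s),(u,u^*,t)\in\Gamma,$$
the case of equal triples included. The set
$$\{(z,z^*,\langle z^*,z\rangle);\ (z,z^*)\in G(T)\}\ \cup\ \{(u,u^*,t);\ t\ge\varphi_T(u,u^*),\ 2t\ge\|u\|^2+\|u^*\|^2\}$$
is compatible. Indeed, use monotonicity for two triples of the first kind, $2ab\le a^2+b^2$ for two of the second kind, and the definition of $\varphi_T$ for one of each.

Let $\Gamma$ be a maximal compatible set containing it. The defining inequality is affine in each triple, so $\operatorname{co}(\Gamma)$ is compatible and $\Gamma$ is convex. The pairs $(x,x^*)$ with $(x,x^*,\langle x^*,x\rangle)\in\Gamma$ form a monotone set containing $G(T)$. Let $R$ be a maximal monotone operator whose graph contains this set. By (2.1), $D_R\subseteq\Omega_T$.

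Fix $x\in\operatorname{int}(\Omega_T)$ and consider the convex function
$$m(u)=\inf\{t-\langle u^*,x\rangle;\ (u,u^*,t)\in\Gamma\}.$$
Since each triple is compatible with itself, $m(x)\ge0$. Triples of the second kind give
$$m(u)\le\chi_T(u)(1+\|x\|)+\chi_T(u)^2+\|u\|^2.\tag{2.2}$$
Thus $m$ is finite at $x$ and bounded above near $x$, so it has a subgradient $x^*$ at $x$. In particular,
$$\langle x^*,u-x\rangle\le m(u)\le t-\langle u^*,x\rangle\quad\text{for all }(u,u^*,t)\in\Gamma.\tag{2.3}$$
Hence $(x,x^*,\langle x^*,x\rangle)$ can be added to $\Gamma$ without destroying compatibility. By maximality it belongs to $\Gamma$, and $x^*\in R(x)$.

If $\chi_T$ is bounded on bounded sets, then (2.2) and (2.3), applied to $u\in x+B_X$, show that $R$ has a selection $s:X\to X^*$ which is bounded on bounded sets. The same is then true of $R$, because $\langle x^*,v\rangle\le\langle s(x+v),v\rangle$ for all $x^*\in R(x)$ and $v\in B_X$. □

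Now let $A$ be an everywhere defined monotone operator on $Y$. For each $(z,z^*)\in G(A)$ choose $\tilde z^*\in X^*$ with $\tilde z^*|Y=z^*$. The pairs $(z,\tilde z^*)$ form the graph of a monotone operator $T$ on $X$, which we call a *lifting* of $A$. The convex set $\Omega_T$ contains $Y$, so $0\in\operatorname{int}(\Omega_T)$ implies $Y\subseteq\operatorname{int}(\Omega_T)$. By Proposition 2.1, $A$ has an extension near $Y$ if some lifting satisfies $0\in\operatorname{int}(\Omega_T)$, and a global extension if some lifting satisfies $\Omega_T=X$.

**Corollary 2.2.** *Let $Y$ be locally complemented in $X$, and let $A$ be an everywhere defined monotone operator on $Y$.*

(i) *$A$ has an extension near $Y$.*

(ii) *If $A$ is bounded on bounded sets, it has a global extension which is bounded on bounded sets.*

(iii) *If $Y$ is a Grothendieck space, $A$ has a global extension.*

**Proof.** Let $T$ be the lifting given by $\tilde z^*=Ez^*$. By (2.1), $\chi_A$ is finite on $Y$, hence continuous. We show that
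$$\chi_T(x)\le\chi_A^{**}(E^*x)\quad\text{for all }x\in X,\tag{2.4}$$
where $\chi_A^{**}$ is the biconjugate on $Y^{**}$.

Let $\gamma>\chi_A^{**}(E^*x)$. The epigraph of $\chi_A^{**}$ is the w\*-closure of that of $\chi_A$. So there is a net $(y_\alpha)$ in $Y$, w\*-convergent to $E^*x$, with $\chi_A(y_\alpha)\le\gamma$. Choose $y_\alpha^*$ with $\|y^*_\alpha\|\le\gamma$ and $\varphi_A(y_\alpha,y_\alpha^*)\le\gamma$, and let $y^*$ be a w\*-cluster point of $(y_\alpha^*)$. Then
$$\langle Ez^*,x\rangle+\langle y^*,z\rangle-\langle z^*,z\rangle\le\gamma\quad\text{for all }(z,z^*)\in G(A).$$
A norm preserving extension of $y^*$ now shows that $\chi_T(x)\le\gamma$, which proves (2.4).

By Goldstine's theorem, an upper bound for $\chi_A$ on $\delta B_Y$ is also one for $\chi_A^{**}$ on $\delta B_{Y^{**}}$. Taking $\delta$ small gives (i). Under the hypothesis of (ii), such a bound exists for every $\delta$ by (2.1), and Proposition 2.1 applies. Finally, on a Grothendieck space every continuous convex function has a finite continuous biconjugate [5], and this gives (iii). □

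Some operators extend without any complementation.

**Corollary 2.3.** *Let $A$ be an everywhere defined monotone operator on $Y$ such that $\varphi_A(\cdot,y_0^*)$ is finite on $Y$ for some $y_0^*\in Y^*$. Then $A$ has an extension near $Y$, and it has a global extension if $X/Y$ is separable. This applies in particular if $A$ is coercive, that is, if $\langle z^*,z\rangle/\|z\|\to+\infty$ as $\|z\|\to\infty$ with $z^*\in A(z)$.*

**Proof.** The convex function $f=\varphi_A(\cdot,y_0^*)$ is continuous, so $f\le\gamma$ on $\delta B_Y$ for some $\gamma$ and some $\delta>0$. Let $x_0^*\in X^*$ extend $y_0^*$. A lifting with $\|\tilde z^*\|=\|z^*\|$ satisfies $\varphi_T(\cdot,x_0^*)\le\gamma$ on $\delta B_X$. This proves the first assertion.

If $X/Y$ is separable, $f$ extends to a continuous convex function $g$ on $X$ by [4]. By the Hahn–Banach theorem, each of the affine functions whose supremum defines $f$ extends to a continuous affine minorant of $g$. Their linear parts give a lifting with $\varphi_T(\cdot,x_0^*)\le g$, so $\Omega_T=X$.

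Finally, let $A$ be coercive, $y\in Y$ and $v^*\in A(2y)$. Monotonicity gives
$$2\langle z^*,y-z\rangle\le\langle v^*,2y-z\rangle-\langle z^*,z\rangle\quad\text{for all }(z,z^*)\in G(A).$$
The right side is bounded above for large $\|z\|$ by coercivity. It is bounded above for bounded $\|z\|$ because $\langle z^*,z\rangle\ge\langle v_0^*,z\rangle$, where $v_0^*\in A(0)$. Thus $\varphi_A(y,0)<+\infty$. □

**Remark 2.4.** Extension to one side of $Y$ is always possible. Let $e^*\ne0$ vanish on $Y$, and use the lifting $\tilde z^*=\hat z^*-\|z^*\|^2e^*$, where $\hat z^*$ is a norm preserving extension of $z^*$. If $x_0^*|Y\in A(0)$, then
$$\varphi_T(x,x_0^*)\le\sup_{t\ge0}\big(t\|x\|-t^2\langle e^*,x\rangle\big).$$
Hence every everywhere defined monotone operator on $Y$ has an extension whose domain contains the open half-space $\{e^*>0\}$.

## 3. Complemented subspaces

A Banach space is *Hilbert generated* if some bounded linear operator from a Hilbert space into it has dense range. All separable spaces and all spaces $c_0(\Gamma)$ are of this kind. The operator constructed next is a subdifferential whose graph has been sheared by a skew map. The use of skew maps to build examples of monotone operators goes back to Gossez [11].

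**Theorem 3.1.** *Let $Y$ be an infinite dimensional Hilbert generated Banach space. There is a single valued, everywhere defined, maximal monotone operator $A:Y\to Y^*$ such that, for every Banach space $X$ containing $Y$ as a closed subspace, the following are equivalent:*

(a) *$Y$ is complemented in $X$.*

(b) *Every everywhere defined monotone operator on $Y$ has a global extension.*

(c) *$A$ has a global extension.*

**Proof.** The implications (a) ⇒ (b) ⇒ (c) hold for any choice of $A$. We construct $A$ so that (c) implies (a).

Let $j:\mathcal H\to Y$ be a bounded operator with dense range on a Hilbert space. We may assume that $j$ is injective. Then $j^*:Y^*\to\mathcal H$ is injective and has dense range. As $\mathcal H$ is infinite dimensional, it has a surjective linear isometry $J$ with $J^*=-J$. The operator $\kappa=jJj^*:Y^*\to Y$ has dense range and satisfies
$$\langle y^*,\kappa z^*\rangle=-\langle z^*,\kappa y^*\rangle\quad\text{for all }y^*,z^*\in Y^*.\tag{3.1}$$

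The formula $\|y^*\|_0^2=\|y^*\|^2+\|j^*y^*\|^2$ defines a strictly convex, w\*-lower semicontinuous, equivalent norm on $Y^*$. It is dual to an equivalent norm on $Y$, also denoted by $\|\cdot\|_0$. Let
$$f(w)=-\sqrt{1-\|w\|_0^2}\quad\text{if }\|w\|_0\le1,\qquad f(w)=+\infty\quad\text{otherwise}.$$
This function is proper, convex and lower semicontinuous. Its conjugate $f^*(y^*)=\sqrt{1+\|y^*\|_0^2}$ is strictly convex. Define $A$ by
$$G(A)=\{(w+\kappa z^*,z^*);\ z^*\in\partial f(w)\}.$$

*Claim I.* $A$ is maximal monotone, everywhere defined and single valued, and its range contains every functional which attains its $\|\cdot\|_0$-norm. (This is verified at the end of the proof.)

Suppose that $R$ is a global extension of $A$. For $z\in Y$ choose $\tilde A(z)\in R(z)$ with $\tilde A(z)|Y=A(z)$. Fix $x\in X$ and $x^*\in R(x)$, and put $y_x=\kappa(x^*|Y)\in Y$.

Write an arbitrary $z\in Y$ as $w+\kappa z^*$, with $z^*=A(z)$ and $\|w\|_0\le1$. By (3.1),
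$$\langle z^*,z\rangle=\langle z^*,w\rangle\le\|z^*\|_0,\qquad\langle x^*,z\rangle=\langle x^*,w\rangle-\langle z^*,y_x\rangle.$$
The inequality $\langle\tilde A(z)-x^*,z-x\rangle\ge0$ therefore gives
$$\langle\tilde A(z),x-y_x\rangle\le\|A(z)\|_0+\langle x^*,x-w\rangle\le\|A(z)\|_0+c_x,\tag{3.2}$$
where $c_x$ does not depend on $z$.

Put $\ell_z=\tilde A(z)/(1+\|A(z)\|_0)$. Since $\langle\ell_z,y_x\rangle\le\|y_x\|_0$, (3.2) shows that $\sup_z\langle\ell_z,x\rangle<+\infty$ for every $x\in X$. By the uniform boundedness principle, the family $(\ell_z)$ is norm bounded. Hence
$$p(x)=\lim_{t\to\infty}\ \sup\{\langle\ell_z,x\rangle;\ \|A(z)\|_0\ge t\}$$
is a continuous sublinear function on $X$. The last part of Claim I and (3.2) give
$$p(y)=\|y\|_0\quad(y\in Y),\qquad p(x-y_x)\le1\quad(x\in X).\tag{3.3}$$
In particular, $N=\{v\in X;\ p(v)\le0,\ p(-v)\le0\}$ is a closed subspace with $N\cap Y=\{0\}$.

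Let $x\in X$. Applying (3.3) to $nx$ and to $-nx$, we find $y_n,y_n'\in Y$ with $p(x-y_n)\le1/n$ and $p(y_n'-x)\le1/n$. Then
$$\|y_m'-y_n\|_0=p(y_m'-y_n)\le\frac1m+\frac1n,$$
so both sequences converge to the same $y\in Y$. By continuity of $p$, $x-y\in N$. Thus $X=Y\oplus N$, and $Y$ is complemented.

*Proof of Claim I.* By (3.1), the map $(w,z^*)\mapsto(w+\kappa z^*,z^*)$ is a linear bijection of $Y\times Y^*$ which preserves the quadratic form $\langle z^*,w\rangle$. Since $\partial f$ is maximal monotone [17], so is $A$. For the same reason,
$$\varphi_A(w+\kappa y^*,y^*)=\varphi_{\partial f}(w,y^*)\le f(w)+f^*(y^*)<+\infty$$
whenever $\|w\|_0\le1$ and $y^*\in Y^*$. As $\kappa$ has dense range, $\Omega_A=Y$. Proposition 2.1 and maximality give $D_A=Y$.

Suppose that $w_1+\kappa z_1^*=w_2+\kappa z_2^*$ with $z_i^*\in\partial f(w_i)$. Then $\langle z_1^*-z_2^*,w_1-w_2\rangle=0$. Since $w_i\in\partial f^*(z_i^*)$ and $f^*$ is strictly convex, $z_1^*=z_2^*$. So $A$ is single valued.

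Finally, let $\langle u^*,u\rangle=\|u^*\|_0=\|u\|_0=1$ and $t\ge0$. For $w=tu/\sqrt{1+t^2}$ we have $f(w)+f^*(tu^*)=\langle tu^*,w\rangle$. Hence $tu^*\in\partial f(w)$, and $tu^*$ is in the range of $A$. □

**Remark 3.2.** In the notation of the proof, $\langle z^*,z\rangle=f(w)+f^*(z^*)\ge\|z^*\|_0-1$, while $\|z\|\le c(1+\|z^*\|_0)$ for a constant $c$. Thus
$$\liminf_{\|z\|\to\infty}\frac{\langle A(z),z\rangle}{\|z\|}>0.$$
So, for global extensions, the coercivity in Corollary 2.3 cannot be weakened to a positive lower limit, even when $X$ is separable.

**Corollary 3.3.** *Let $Y$ be separable and infinite dimensional. Every everywhere defined monotone operator on $Y$ has a global extension to every separable Banach space containing $Y$ if and only if $Y$ is isomorphic to $c_0$.*

**Proof.** By the theorems of Sobczyk and Zippin [23], $Y$ is complemented in all its separable superspaces exactly when it is isomorphic to $c_0$. Apply Theorem 3.1. □

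## 4. Locally complemented subspaces

To rule out extensions near $Y$ we use a different obstruction. If an average of points $z_i\in Y$ is zero, monotonicity controls the same average of the values of an extension at these points. We arrange the points so that the admissible weights contain an affine copy of the unit ball of a finite dimensional subspace of $Y^*$. The averages then extend the functionals of that subspace linearly.

**Lemma 4.1.** *Assume that $Y$ is not locally complemented in $X$. Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded, let $Z$ be a closed subspace of finite codimension in $Y$, let $r\ge1$ be an integer, and let $\lambda>0$. Then there are a monotone $C^\infty$ map $A:Y\to Y^*$ and points $z_1,\dots,z_N\in Z$ with the following properties.*

(a) *$A$ and each of its derivatives are bounded, the range of $A$ spans a finite dimensional space, and $\|A(y)\|\le3\omega(\|y\|)$ for all $y\in Y$.*

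(b) *On $rB_Y$, the map $A$ and its derivatives of order at most $r$ have norm at most $1/r$.*

(c) *$\langle A(z_i),z_i\rangle\le5r$ for all $i$.*

(d) *If $x_i^*\in X^*$ and $x_i^*|Y=A(z_i)$ for all $i$, then there is a probability vector $\mu\in\mathbb R^N$ with $\sum\mu_iz_i=0$ and $\|\sum\mu_ix_i^*\|>\lambda$.*

**Proof.** There is a finite dimensional subspace $F\subseteq Y^*$ such that
$$\|E\|>2\lambda+4\quad\text{for every linear }E:F\to X^*\text{ with }(Ey^*)|Y=y^*\ \ (y^*\in F).\tag{4.1}$$
Otherwise, a pointwise w\*-cluster point of such maps of norm at most $2\lambda+4$, as $F$ increases, would make $Y$ locally complemented.

Choose a finite symmetric subset of $B_Y$ which norms $F$ within a factor of 2, and list each of its elements twice. This gives $u_1,\dots,u_N\in B_Y$ such that $\sum u_i=0$, each index $i$ has a companion $i'\ne i$ with $u_{i'}=u_i$, and
$$\|y^*\|\le2\max_i\langle y^*,u_i\rangle\quad\text{for all }y^*\in F.$$

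We write $(\cdot\,|\,\cdot)$ and $|\cdot|$ for Euclidean inner products and norms. In $\mathbb R^N$, let $e_i$ be the unit vectors, $\mathbf 1=\sum e_i$, and $\sigma(\mu)=\sum\mu_i$. The map
$$\Theta:F\to\mathbb R^N,\qquad\Theta y^*=\frac1N\big(\langle y^*,u_i\rangle\big)_{i=1}^N,$$
is injective, and its range is orthogonal to $\mathbf 1$. Let $L=\mathbb R\mathbf 1\oplus\Theta F$ and $H=L^\perp$, and let $Q$ be the orthogonal projection onto $H$. Note that $e_i-e_{i'}\in H$.

Choose a linear map $b:\mathbb R^N\to F$ with $b\mathbf 1=0$ and $b\Theta y^*=y^*$ for $y^*\in F$. For $\mu\in L$ we have $N\mu_i=\sigma(\mu)+\langle b\mu,u_i\rangle$. Therefore
$$\|b\mu\|\le2\sigma(\mu)\quad\text{if }\mu\in L\text{ and }\mu\ge0.\tag{4.2}$$

The space $Y$ is infinite dimensional, so there is an injective linear map $U:H\to Z$ whose range is annihilated by $F$. After multiplying $U$ by a large constant, we can choose a linear map $V:Y\to H$ with $VU=\mathrm{id}_H$ and $\|V\|\le1$. Put $\mathcal E=\mathbb R^N\times H$ and define $\Lambda:Y\to\mathcal E$ by
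$$\Lambda y=\big((\langle be_i,y\rangle)_{i=1}^N,\ Vy\big),\qquad\text{so that}\quad\Lambda^*(\mu,\xi)=b\mu+V^*\xi.$$

Let $\rho=2r+2$ and
$$K=\{(\mu,\xi)\in\mathcal E;\ \mu\ge0,\ \sigma(\mu)\le1,\ |\xi|\le1\}.$$
This compact convex set has diameter less than 3. The linear map $J(\mu,\xi)=(-\xi,Q\mu)$ is skew on $\mathcal E$. For $M>0$, the operator $MJ+(\rho\mathbf 1,0)+\partial I_K$ is maximal monotone with bounded domain, so its inverse is maximal monotone and everywhere defined.

Let $w_M:\mathcal E\to K$ be the least norm selection of this inverse. It is monotone. It is also Borel measurable, being the pointwise limit of the Yosida approximations. By definition, $\zeta=(\mu,\xi)=w_M(a)$ satisfies
$$(a\,|\,\zeta'-\zeta)+M(\xi\,|\,\mu')-M(\mu\,|\,\xi')+\rho\sigma(\mu)\le\rho\sigma(\mu')\quad\text{for all }\zeta'=(\mu',\xi')\in K.\tag{4.3}$$

Fix $0<\varepsilon\le1/3$ with $3\varepsilon\|b\|\le1$, and put $a_i=(0,\frac M2Qe_i)$. We use two consequences of (4.3), whose proofs are postponed.

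*Claim I.* As $M\to\infty$, $w_M\to0$ uniformly on $\Lambda(rB_Y)+B_{\mathcal E}$. On each bounded subset of $\mathcal E$, $\|\Lambda^*w_M\|\le3$ for all large $M$.

*Claim II.* If $M\ge2\rho+2$, $|v|\le\varepsilon$ and $\zeta=(\mu,\xi)=w_M(a_i+v)$, then $(\zeta\,|\,a_i)\le\rho+1$ and $|\mu-\frac12e_i|\le3\varepsilon$.

Let $\eta$ be a $C^\infty$ probability density on $\mathcal E$, supported in $\varepsilon B_{\mathcal E}$ and independent of $M$. Define
$$A(y)=\Lambda^*\int w_M(\Lambda y+v)\,\eta(v)\,dv,\qquad z_i=\frac M2UQe_i.$$
The map $A$ is monotone and $C^\infty$, and it takes values in $\Lambda^*(K)$. For $k\ge0$,
$$\|D^kA(y)\|\le C_k\sup_{|v|\le\varepsilon}|w_M(\Lambda y+v)|,$$
with $C_k$ independent of $M$ and $y$. So each derivative is bounded, and Claim I gives (b) for large $M$.

Choose $r'$ with $\omega(r')\ge\|\Lambda\|$. For large $M$, Claim I gives $\|A\|\le3$ on $r'B_Y$, while $\|A\|\le2\|\Lambda\|$ everywhere. This proves (a). Fix $M\ge2\rho+2$ so large that (a) and (b) hold.

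Since $\Lambda z_i=a_i$, Claim II gives $\langle A(z_i),z_i\rangle\le\rho+1\le5r$, which is (c). It also gives
$$\big\|A(z_i)-\tfrac12be_i\big\|\le3\varepsilon\|b\|+\|V\|\le2.\tag{4.4}$$

Suppose that (d) fails for some $x_1^*,\dots,x_N^*$. By (4.4) and the Hahn–Banach theorem, there are $\hat x_i^*\in X^*$ with $\hat x_i^*|Y=\frac12be_i$ and $\|\hat x_i^*-x_i^*\|\le2$. The linear map
$$Ey^*=2\sum_i(\Theta y^*)_i\,\hat x_i^*\qquad(y^*\in F)$$
satisfies $(Ey^*)|Y=b\Theta y^*=y^*$. If $\|y^*\|\le1$, then $\mu^\pm=\frac1N\mathbf 1\pm\Theta y^*$ are probability vectors in $L=\ker Q$, so $\sum\mu_i^\pm z_i=0$. Hence
$$\|Ey^*\|=\Big\|\sum\mu_i^+\hat x_i^*-\sum\mu_i^-\hat x_i^*\Big\|\le2(\lambda+2).$$
This contradicts (4.1) and proves (d).

*Proof of Claim I.* Let $M_k\to\infty$, let $(d_k)$ be a bounded sequence in $\mathcal E$, and suppose that $w_{M_k}(d_k)\to(\mu,\xi)$. Dividing (4.3) by $M_k$ and passing to the limit, we get
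$$(\xi\,|\,\mu')\le(\mu\,|\,\xi')\quad\text{for all }(\mu',\xi')\in K.$$
Taking $\mu'=0$ gives $\mu\in L$. Taking $\xi'=0$ gives $\xi\le0$, and then $\xi=0$ because $\xi\perp\mathbf 1$. By (4.2), $\|\Lambda^*(\mu,\xi)\|\le2$. Since $K$ is compact, the second assertion follows.

Suppose in addition that $d_k\in\Lambda(rB_Y)+B_{\mathcal E}$. Then (4.3) with $\zeta'=0$, together with (4.2), gives
$$\rho\sigma(\mu)\le\limsup_k\,(d_k\,|\,(\mu,0))\le r\|b\mu\|+|\mu|\le(2r+1)\sigma(\mu).$$
Thus $\mu=0$, and the first assertion follows by compactness as well.

*Proof of Claim II.* For $a=a_i+v$, inequality (4.3) implies
$$M(\xi\,|\,\mu'-\tfrac12e_i)-M(\mu-\tfrac12e_i\,|\,\xi')+\rho\sigma(\mu)\le\rho\sigma(\mu')+3\varepsilon.$$
The choice $\zeta'=(e_i,0)$ gives $(\zeta\,|\,a_i)=\frac M2(\xi\,|\,e_i)\le\rho+1$.

For $s=\rho\pm1$, the point $\zeta'=\big(\frac12e_i,\frac sM(e_i-e_{i'})\big)$ belongs to $K$, and it gives
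$$(\rho-s)(\mu_i-\tfrac12)+s\mu_{i'}+\rho\sum_{j\ne i}\mu_j\le3\varepsilon.$$
Using both values of $s$, we obtain $|\mu_i-\frac12|+\sum_{j\ne i}\mu_j\le3\varepsilon$. This proves Claim II and the lemma. □

**Theorem 4.2.** *Let $Y$ be a closed subspace of a Banach space $X$, and let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. The following are equivalent:*

(a) *$Y$ is locally complemented in $X$.*

(b) *Every everywhere defined monotone operator on $Y$ has an extension near $Y$.*

(c) *Every everywhere defined monotone operator on $Y$ which is bounded on bounded sets has a global extension which is bounded on bounded sets.*

(d) *Every monotone $C^\infty$ map $A:Y\to Y^*$, with all derivatives bounded on bounded sets and with $\|A(y)\|\le\omega(\|y\|)$ for all $y$, has an extension $R$ such that $\operatorname{co}(D_R)$ is absorbing.*

**Proof.** By Corollary 2.2, (a) implies (b) and (c). Each of these implies (d).

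Assume that (a) fails. Multiplying a map by a positive constant does not affect the existence of extensions. We may therefore suppose that $\omega\ge1$ and construct a counterexample to (d) with the bound $3\omega$.

We choose maps $A_n$ and finite families $(z_{n,i})_i$ by induction. At step $n$:

- let $Z_n\subseteq Y$ be the annihilator of the ranges of $A_1,\dots,A_{n-1}$;
- let $r_n\ge n$ be an integer such that $r_nB_Y$ contains all the points chosen earlier;
- let $c_n=1+\sum_{m<n}\sup_Y\|A_m\|$ and $\lambda_n=2^n(nr_n+c_n)$.

Then take $A_n$ and $(z_{n,i})_i$ from Lemma 4.1, applied to $Z_n$, $r_n$ and $\lambda_n$.

Put $A=\sum_{n\ge1}2^{-n}A_n$. By parts (a) and (b) of the lemma, this series and all its differentiated series converge uniformly on bounded sets. Thus $A$ is monotone and $C^\infty$, its derivatives are bounded on bounded sets, and $\|A(y)\|\le3\omega(\|y\|)$.

Let $z=z_{n,i}$. For $m<n$ we have $\langle A_m(z),z\rangle=0$. For $m>n$ we have $\|z\|\le r_m$ and $\|A_m(z)\|\le1/r_m$. Consequently,
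$$\langle A(z),z\rangle\le6r_n,\qquad\|A(z)-2^{-n}A_n(z)\|\le c_n.\tag{4.5}$$

Let $R$ be any extension of $A$, and choose $z_{n,i}^*\in R(z_{n,i})$ with $z^*_{n,i}|Y=A(z_{n,i})$. By (4.5) and the Hahn–Banach theorem, there are $x_{n,i}^*\in X^*$ which extend $A_n(z_{n,i})$ and satisfy $\|z_{n,i}^*-2^{-n}x_{n,i}^*\|\le c_n$. Part (d) of the lemma provides a probability vector $(\mu_{n,i})_i$ with $\sum_i\mu_{n,i}z_{n,i}=0$ such that $\ell_n=\sum_i\mu_{n,i}z_{n,i}^*$ satisfies
$$\|\ell_n\|\ge2^{-n}\lambda_n-c_n=nr_n.\tag{4.6}$$

For $(x,x^*)\in G(R)$, average the inequalities $\langle z_{n,i}^*-x^*,z_{n,i}-x\rangle\ge0$ with the weights $\mu_{n,i}$. In view of (4.5), this gives
$$\langle\ell_n,x\rangle\le6r_n+\langle x^*,x\rangle.$$
Hence the sequence $(\ell_n/r_n)$ is bounded above at every point of the convex cone generated by $D_R$. If $\operatorname{co}(D_R)$ were absorbing, this cone would be $X$, and the uniform boundedness principle would contradict (4.6). So (d) fails. □

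By Remark 2.4, the requirement in (d) cannot be weakened to $\operatorname{int}(D_R)\ne\emptyset$.

**Corollary 4.3.** *Consider the property that every everywhere defined monotone operator on $Y$ has a global extension.*

(i) *If $Y$ is Hilbert generated, or is complemented in $Y^{**}$ (for example, if $Y$ is a dual space), the property holds if and only if $Y$ is complemented in $X$.*

(ii) *If $Y$ is a Grothendieck space, the property holds if and only if $Y$ is locally complemented in $X$.*

**Proof.** Finite dimensional subspaces are complemented, so the Hilbert generated case follows from Theorem 3.1. In general, the property implies local complementation by Theorem 4.2. If $E$ is the corresponding map and $\pi$ is a bounded projection of $Y^{**}$ onto $Y$, then $x\mapsto\pi E^*x$ projects $X$ onto $Y$. This proves (i). Corollary 2.2(iii) completes the proof of (ii). □

We can now answer the question raised in the introduction.

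**Corollary 4.4.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is isomorphic to a Hilbert space.*

(b) *Every everywhere defined monotone operator on every closed subspace of $X$ has a global extension.*

(c) *Every everywhere defined monotone operator on every closed subspace $Y$ of $X$ has an extension near $Y$.*

(d) *Every locally inf bounded maximal monotone operator $S$ on $X$ whose domain is a closed subspace has the form $S=R+\partial I_{D_S}$, with $R$ maximal monotone and $D_S\subseteq\operatorname{int}(D_R)$.*

**Proof.** Under (a) every closed subspace is complemented, so (a) ⇒ (b) ⇒ (c). Remark 1.2 shows that (c) and (d) are equivalent. If (c) holds, every closed subspace of $X$ is locally complemented by Theorem 4.2. A Banach space with this property is isomorphic to a Hilbert space, by the local version (Theorem 3 in [6]) of the Lindenstrauss–Tzafriri theorem [14]. □

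**Example 4.5.** (1) Let $X$ be a separable space of type 2 which is not isomorphic to a Hilbert space, such as $\ell_p$ with $2<p<\infty$. Subdifferentials of continuous convex functions extend globally from all its closed subspaces, by [4].

So do bounded linear monotone operators $A:Y\to Y^*$. Indeed, by Kwapień's factorization theorem, $\langle Ay,y'\rangle=\beta(uy,uy')$, where $u$ is a bounded operator from $Y$ onto a dense subspace of a Hilbert space and $\beta$ is a bounded bilinear form. By density, $\beta$ is nonnegative on the diagonal. By Maurey's theorem, $u$ extends to $X$ (for both theorems see Section 7.4 in [1]).

Thus all sums of operators of these two kinds extend. Nevertheless, by Corollary 4.4 and Theorem 4.2, some closed subspace $Y$ carries a monotone $C^\infty$ map with $\|A(y)\|\le\log(2+\|y\|)$ which has no extension near $Y$.

(2) A space $C(K)$ has an injective bidual, so it is locally complemented in every superspace. By [23], $Y=C[0,1]$ is uncomplemented in some separable space $X$. For this pair, all everywhere defined monotone operators extend near $Y$, and those bounded on bounded sets extend globally. The operator of Theorem 3.1 has no global extension.

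(3) The space $Y=\ell_\infty/c_0$ is a Grothendieck $C(K)$ space which is not injective (see [2]), so it is uncomplemented in some $X$. By Corollary 4.3(ii), every everywhere defined monotone operator on $Y$ still has a global extension. Hence the equivalence of (a) and (b) in Theorem 3.1 does not hold for arbitrary $Y$.
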